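\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ti}{{2\to\infty}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\dmax}{d_{\max}}

\title{Minimax Estimation of Shared Latent Spaces\\ in Many Heterogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines the minimax rate for estimating the latent vectors shared by $T$ networks on $n$ nodes, when each network also has latent vectors of its own and the edges follow a natural exponential family. The best available bound on the squared error is $\max\{1/T,1/n\}\log^8(nT)$, and it requires weakly correlated network-specific factors. We show that the minimax rate is $1/T+1/(n+n^2T\gamma^2)$, where $\gamma$ measures how far the network-specific spaces are from having a common direction. The result has no logarithmic factors, needs no weak correlation, and holds whenever $\log T\leqslant n^{\alpha}$ for a fixed $\alpha<1$. In particular, the oracle rate $1/T$ is attainable exactly when $T\lesssim n$ or $\gamma\gtrsim1/n$. Our estimator removes the bias caused by the non-linear link to an arbitrary order, by solving estimating equations in an algebra of triangular matrices.
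\end{abstract}

\section{Introduction}

Collections of networks on one set of nodes arise when a system is recorded for many subjects, at many times, or through many types of relations \citep{kivela2014}. Latent space models \citep{hoff2002} describe such data by attaching a vector to every node. In the model of \citet{macdonald2022}, one part of this vector is common to all networks and the other part changes freely from network to network. The shared parts form a matrix $Z^\star$ with one row per node, and a basic question is how much its estimation gains from additional networks.

If the network-specific parts were known, $T$ networks would give a total squared error of order $1/T$. \citet{macdonald2022} reached this oracle rate for Gaussian edges with $T=o(n^{1/2})$. For general exponential families, the strongest result we know is Theorem 2 of \citet{tian2024}, which gives, with high probability,
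\begin{align}\label{eq:old}
\dist^2(\hat Z,Z^\star)\lesssim\max\Big\{\frac1T,\frac1n\Big\}\log^8(nT).
\end{align}
This bound stops improving once $T$ exceeds $n$. It also assumes that the network-specific factors are weakly correlated across networks. Its authors relate the first limitation to the squared nuisance error familiar from semiparametric theory, and suggest from simulations that the second may be relaxed.

We determine what each limitation really costs. Let $\gamma\in[0,1]$ be the separation of the network-specific spaces, defined in \eqref{eq:gamma}. We prove that the minimax squared error is of order
\begin{align}\label{eq:new}
\frac1T+\frac{1}{n+n^2T\gamma^2},
\end{align}
and we attain it with an estimator that does not use $\gamma$. The assumptions behind \eqref{eq:old} force $\gamma\geqslant7/8$. Under them, both the term $1/n$ and the logarithms can therefore be removed, and $T$ may be as large as $\exp(n^\alpha)$ for any fixed $\alpha<1$. The rate $1/T$ persists down to $\gamma\asymp1/n$, and for $T\gg n$ it fails below that level. The network-specific vectors are estimated at their optimal rate at the same time.

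Section \ref{sec:model} describes the model and the obstacles. Section \ref{sec:est} constructs the estimator and reviews related works. Section \ref{sec:theory} states the upper and lower bounds, and Section \ref{sec:disc} discusses their scope. All proofs are in the Supplementary Material that follows the references.

We use the following notation. The Frobenius norm, the operator norm and the largest row norm of a matrix are $\|\cdot\|_\F$, $\|\cdot\|_\op$ and $\|\cdot\|_\ti$. We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $\circ$ for the entrywise product, $J$ for the $n\times n$ matrix of ones, and $\sym(B)=(B+B^\top)/2$. For a matrix $X$ with $n$ rows, $\mathcal G(X)=X^\top X/n$, and $P_X$ is the orthogonal projection onto $\col(X)$. We set $\dist(X,X')=\min_Q\|X-X'Q\|_\F$, where $Q$ ranges over orthogonal matrices. For a symmetric $B$, $\mathcal S_k(B)$ is a minimizer of $\|XX^\top-B\|_\F$ over $X\in\R^{n\times k}$; it is obtained from the $k$ largest eigenvalues after setting negative ones to zero. For a random scalar or matrix $\xi$, $\|\xi\|_{(p)}=(\E\|\xi\|_\F^p)^{1/p}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constant factors.

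\section{Model for heterogeneous networks}\label{sec:model}

\subsection{Latent space model with shared factors}

The data are $T\geqslant2$ symmetric $n\times n$ matrices $\mathbf A_t=(A_{t,ij})$. Let $F_\theta$ have density $\exp\{\theta x-\nu(\theta)\}$ with respect to a fixed measure, so that its mean is $\mu(\theta)=\nu'(\theta)$. As in \citet{tian2024}, the entries with $1\leqslant i\leqslant j\leqslant n$ and $1\leqslant t\leqslant T$ are independent, and
\begin{align}\label{eq:model}
A_{t,ij}\sim F_{\Theta^\star_{t,ij}},\qquad
\Theta_t^\star=Y_t^\star Y_t^{\star\top}=Z^\star Z^{\star\top}+W_t^\star W_t^{\star\top},\qquad Y_t^\star=[Z^\star,W_t^\star].
\end{align}
Here $Z^\star\in\R^{n\times k}$ is shared and $W_t^\star\in\R^{n\times k_t}$ is specific to network $t$. The dimensions $k,k_t\geqslant1$ are known, and $d_t=k+k_t$ is at most a constant $\dmax$. The Bernoulli, Poisson and Gaussian families are the main examples.

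\subsection{Identifiability and separation}

The shared space can be told apart from the others when it equals $\bigcap_t\col(Y_t^\star)$. To quantify this, let $P_t=P_{Y_t^\star}$ and $P_t^\perp=\I_n-P_t$, and define
\begin{align}\label{eq:gamma}
\gamma=\min_{x\perp\col(Z^\star),\ \|x\|_2=1}\ \frac1T\sum_{t=1}^T\|P_t^\perp x\|_2^2
=1-\Big\|\frac1T\sum_{t=1}^T(P_t-P_{Z^\star})\Big\|_\op .
\end{align}
A small $\gamma$ means that some direction outside $\col(Z^\star)$ is almost shared. This is the misalignment parameter used for linear models by \citet{shi2024} and \citet{yang2025}.

\subsection{Oracle rates and challenges}\label{sec:challenge}

Two obstacles lie between \eqref{eq:old} and \eqref{eq:new}. We describe them informally to motivate the construction.
\begin{enumerate}
\item \textit{Bias does not average out.} Each row of $W_t^\star$ is known only to accuracy $n^{-1/2}$. Quadratic effects of this error can shift each row of an estimate of $Z^\star$ by $n^{-1}$, in the same direction for every network, which amounts to a total squared error of $1/n$. A correction of fixed order only replaces $1/n$ by a higher power. We need a correction whose order grows with $T$ and whose variance does not.
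\item \textit{Weak separation amplifies noise.} Errors along an almost shared direction are divided by $\gamma$. The estimate of $P_t^\perp$ must therefore be more accurate on $\col(Y_t^\star)$ than it is elsewhere.
\end{enumerate}

\section{Estimation of the latent spaces}\label{sec:est}

The procedure has three stages:
\begin{itemize}
\item[(a)] compute a rough estimate of each $Y_t^\star$ from half of the edges of network $t$;
\item[(b)] use the other edges to estimate $\Theta_t^\star$, $P_t$ and the pseudo-inverse of $\Theta_t^\star$ with negligible bias;
\item[(c)] average over the networks and extract $Z^\star$.
\end{itemize}
Stages (a) and (b) treat one network at a time, so we drop the index $t$ in describing them. The constant $M_1$ is the bound on the latent vectors in Condition \ref{cond:par} below.

\subsection{Individual estimation}\label{sec:pilot}

Draw a symmetric matrix $\Omega$ with independent Bernoulli$(1/2)$ entries on and above the diagonal, and let $\tilde A=2\,\Omega\circ\mathbf A$. We solve a convex relaxation in the spirit of \citet{ma2020}, and then refit each node:
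\begin{align}
\tilde\Theta&=\operatorname*{arg\,max}_{\Theta\succeq0,\ \max_i\Theta_{ii}\leqslant2M_1^2}\ \sum_{i,j}\{\tilde A_{ij}\Theta_{ij}-\nu(\Theta_{ij})\},\qquad \tilde Y=\mathcal S_d(\tilde\Theta),\label{eq:pilot1}\\
v_i&=\operatorname*{arg\,max}_{\|v\|_2^2\leqslant2M_1^2}\ \sum_j\{\tilde A_{ij}\langle v,\tilde y_j\rangle-\nu(\langle v,\tilde y_j\rangle)\},\label{eq:pilot2}
\end{align}
where $\tilde y_j$ is the $j$-th row of $\tilde Y$. The pilot estimate is $V=[v_1,\dots,v_n]^\top$, and we write $G=\mathcal G(V)$.

\subsection{Bias removal}\label{sec:debias}

\paragraph{Folds.}
Let $K=\lceil3\log(nT)\rceil$. Choose $\pi_a$ proportional to $2^{-a}+1/K$ for $0\leqslant a<K$, with $\sum_a\pi_a=1/2$. Then
\begin{align}\label{eq:pi}
1/\pi_a\leqslant6\min\{2^a,K\}.
\end{align}
Independently for each pair $i\leqslant j$ with $\Omega_{ij}=0$, assign the label $(h,a)\in\{1,2\}\times\{0,\dots,K-1\}$ with probability $\pi_a$. Let $\Gamma_{h,a}$ be the symmetric matrix equal to $2/(n\pi_a)$ at the pairs labelled $(h,a)$ and zero elsewhere. We draw $n$ such labelings independently and keep one that minimizes $\max_{h,a}|\Gamma_{h,a}-J/n|_V$, where
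\[
|D|_V=\|D\|_\op+\max_i\Big|\sum_jD_{ij}\Big|+\max_i\Big\|\sum_jD_{ij}v_jv_j^\top\Big\|_\op .
\]
The choice does not look at any edge with $\Omega_{ij}=0$. What follows is carried out once for $h=1$ and once for $h=2$, with $\Gamma_a=\Gamma_{h,a}$.

\paragraph{Estimating equations.}
Write $Y^\star Q=V+X$, with the orthogonal matrix $Q$ chosen so that $G^{-1}V^\top X$ is symmetric. With $\theta_{ij}=\langle v_i,v_j\rangle$, define the residual matrix $R$ and the coefficient matrices $C_q$ by
\[
R_{ij}=\frac{A_{ij}-\mu(\theta_{ij})}{\mu'(\theta_{ij})},\qquad C_{q,ij}=\frac{\mu^{(q)}(\theta_{ij})}{q!\,\mu'(\theta_{ij})}.
\]
When $\|X\|_\ti$ is small, a Taylor expansion shows that, at pairs with $\Omega_{ij}=0$, the mean of $R$ given the pilot equals $XV^\top+VX^\top+\mathcal N(X)$, where
\begin{align}\label{eq:N}
\mathcal N(X)=XX^\top+\sum_{q\geqslant2}C_q\circ(XV^\top+VX^\top+XX^\top)^{\circ q}.
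\end{align}
To invert the linear part using fold $a$ alone, define the linear maps
\begin{gather*}
\mathcal L_\Gamma(D)=(\I_n-P_V/2)(\Gamma\circ D)VG^{-1},\\
\mathcal E_a(B)=\mathcal L_{\Gamma_a-J/n}(BV^\top+VB^\top),\qquad
\mathcal R_a=(\mathrm{Id}+\mathcal E_a)^{-1}\mathcal L_{\Gamma_a}.
\end{gather*}
The symmetry of $G^{-1}V^\top X$ gives $\mathcal L_{J/n}(XV^\top+VX^\top)=(\I_n-P_V/2)(X+P_VX)=X$, and hence $\mathcal R_a(XV^\top+VX^\top)=X$. Thus the statistic $\xi_a=\mathcal R_a(R)$ satisfies, given the pilot and the labels,
\begin{align}\label{eq:moment}
X=\E\xi_a-\mathcal R_a\{\mathcal N(X)\},\qquad0\leqslant a<K.
\end{align}

\paragraph{Triangular arrays.}
Solving the sample version of \eqref{eq:moment} would multiply the noise by itself and so create bias. We solve it in an algebra in which this cannot happen. An \emph{array} is a family $\mathbf B=(B_{ab})_{0\leqslant a\leqslant b\leqslant K}$ of matrices of one size. Arrays are multiplied like block upper triangular matrices and transposed block by block:
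\[
(\mathbf B\mathbf D)_{ab}=\sum_{a\leqslant l\leqslant b}B_{al}D_{lb},\qquad
(\mathbf B\circ\mathbf D)_{ab}=\sum_{a\leqslant l\leqslant b}B_{al}\circ D_{lb},\qquad
(\mathbf B^\top)_{ab}=B_{ab}^\top .
\]
An ordinary matrix is identified with the array that repeats it on the diagonal and is zero elsewhere. Define $\mathbf X$ by
\begin{align}\label{eq:rec}
X_{aa}=0,\qquad X_{a,a+1}=\xi_a,\qquad X_{ab}=-\mathcal R_a\{\mathcal N(\mathbf X)_{ab}\}\quad\text{for }b\geqslant a+2.
\end{align}
This is an explicit recursion in $b-a$, since $\mathcal N$ has no linear term and any product of more than $K$ factors $\mathbf X$ vanishes. We apply it to the three functionals
\[
f_j(Y)=n^{-1}Y\mathcal G(Y)^{-j}Y^\top,\qquad j=0,1,2,
\]
which equal $YY^\top/n$, $P_Y$ and $n(YY^\top)^+$, respectively. The estimate of $f_j(Y^\star)$ is the sum of the first block row of $f_j(V+\mathbf X)$, computed in the algebra of arrays:
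\begin{align}\label{eq:fhat}
\hat f_j=\sum_{b=0}^Kf_j(V+\mathbf X)_{0b}.
\end{align}
Block $(a,b)$ uses each of the folds $a,\dots,b-1$ exactly once. Every product in \eqref{eq:rec} and \eqref{eq:fhat} is therefore a product of independent factors, and expectations pass through it. We write $\hat f_{j,t}^{(h)}$ for the estimate from network $t$ and the folds with first label $h$.

\subsection{Shared space recovery}

The last stage rests on an identity that expresses $Z^\star$ through two averages.

\begin{proposition}\label{prop:identity}
Suppose that each $Y_t^\star$ has full column rank and that $\gamma>0$. For positive weights $\omega_t$, let
\[
L=\sum_{t=1}^T\omega_tP_t^\perp,\qquad H=\frac1T\sum_{t=1}^Tf_2(Y_t^\star).
\]
The null space of $L$ is $\col(Z^\star)$. If the columns of $U$ are an orthonormal basis of it, then $Z^\star Z^{\star\top}=nU(U^\top HU)^{-1}U^\top$.
\end{proposition}

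Let $(\hat t,\hat s)$ be a pair of distinct networks that maximizes the $(k+1)$-th smallest eigenvalue of $2\I_n-P_{V_t}-P_{V_s}$. We give this pair a little extra weight:
\[
\omega_t=T^{-1}+(nT)^{-1/2}\,\mathbb I(t\in\{\hat t,\hat s\}).
\]
The sample versions of $L$ and $H$ are
\begin{align}\label{eq:pool}
\hat L=\sum_{t=1}^T\omega_t\sym\big\{(\I_n-\hat f_{1,t}^{(1)})(\I_n-\hat f_{1,t}^{(2)})\big\},\qquad
\hat H=\frac1T\sum_{t=1}^T\sym(\hat f_{2,t}^{(1)}).
\end{align}
The product in $\hat L$ still targets $P_t^\perp$, because $P_t^\perp$ is idempotent. Its linear error term vanishes as a quadratic form on $\col(Y_t^\star)$, which addresses the second obstacle in Section \ref{sec:challenge}. Let $\hat U$ contain orthonormal eigenvectors of $\hat L$ for its $k$ smallest eigenvalues. With $\psi(x)=\max\{x,M_1^{-2}\}^{-1/2}$ applied to eigenvalues, set
\begin{align}\label{eq:final}
\hat Z=\sqrt n\,\hat U\psi(\hat U^\top\hat H\hat U),\qquad
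\hat W_t=\mathcal P\big[\mathcal S_{k_t}\{n\sym(\hat f_{0,t}^{(1)})-\hat Z\hat Z^\top\}\big],
\end{align}
where $\mathcal P$ projects each row onto the ball of radius $M_1$.

\subsection{Algorithm details}

Algorithm \ref{alg} collects the steps. Besides the data and the family $F_\theta$, it needs only the dimensions and $M_1$. If $G$ or some $\mathrm{Id}+\mathcal E_a$ is singular, it returns zero matrices. The programs \eqref{eq:pilot1} and \eqref{eq:pilot2} are convex. The other steps take a number of matrix operations that is polynomial in $n$, $K$ and $T$.

\begin{algorithm}[ht]
\caption{Debiased estimation of the latent spaces.}\label{alg}
\KwIn{$\mathbf A_1,\dots,\mathbf A_T$, the dimensions $k,k_1,\dots,k_T$, and $M_1$.}
\KwOut{$\hat Z$ and $\hat W_1,\dots,\hat W_T$.}
\For{$t=1,\dots,T$}{
Draw $\Omega$, compute $V_t$ by \eqref{eq:pilot1}--\eqref{eq:pilot2}, and select the labeling.

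For $h=1,2$, run \eqref{eq:rec} and compute $\hat f_{j,t}^{(h)}$ for $j=0,1,2$ by \eqref{eq:fhat}.
}
Select $(\hat t,\hat s)$, form \eqref{eq:pool}, and return \eqref{eq:final}.
\end{algorithm}

\subsection{Related works}

Table \ref{tab} compares the results for model \eqref{eq:model}. A bound of order $1/T+1/n$ also appears for the longitudinal model of \citet{he2025}. Among later works, \citet{kagan2025} add group-level factors, with theory for Gaussian edges, and \citet{tian2026} study inference for a single network. \citet{liu2026} and \citet{xie2026} develop inference for non-linear multilayer models whose layers share the whole latent space. These results do not improve \eqref{eq:old} under \eqref{eq:model}.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.9}
\setlength{\tabcolsep}{4pt}
\caption{Squared error bounds under model \eqref{eq:model}. The first row follows the summary in \citet{tian2024}, which omits logarithms.}\label{tab}
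\begin{tabular}{l|l|l|l|l}
\hline
 & Edges & Shared & Individual & Requirements\\\hline
\citet{macdonald2022} & Gaussian & $1/T$ & $1$ & $T=o(n^{1/2})$, near orthogonality\\
\citet{tian2024} & General & $(1/T+1/n)\log^8(nT)$ & $\log(nT)$ & $\log T\lesssim n^{1/\max\{8,\dmax+2\}}$, \eqref{eq:weak}\\
This work & General & $1/T+1/(n+n^2T\gamma^2)$ & $1$ & $\log T\leqslant n^\alpha$, any $\alpha<1$\\\hline
\end{tabular}
\end{table}

The closest results on the role of $\gamma$ concern linear Gaussian models with joint and individual components. Averaging estimated projections is the idea of the AJIVE method \citep{feng2018}. \citet{yang2025} bound its error and exhibit a term that does not decrease with the number of matrices. For two matrices, \citet{song2026} correct the leading bias and prove that a term of second order in the noise is unavoidable. Their lower bound rotates a shared direction into an individual one and randomizes the direction that would reveal the rotation. Our lower bound has the same geometry. Because the edges are not Gaussian and the random direction interacts with itself in \eqref{eq:model}, we analyze it by comparison with an erasure channel, an idea from information percolation \citep{polyanskiy2020,abbe2020}.

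Reducing bias by a Taylor expansion around a pilot, with independent data in the different factors, is an established idea \citep{robins2008,zhou2021,koltchinskii2023,chang2026}. For incidental parameters, \citet{chen2021} correct the leading bias in non-linear factor models, and \citet{bonhomme2024} construct moments that are orthogonal to any fixed order. \citet{kong2017} use triangular matrices to sum efficiently over increasing indices. In our setting no unbiased estimate of $X$ is available to start from, and each fold satisfies a different non-linear equation \eqref{eq:moment}. The recursion \eqref{eq:rec} inverts all of these equations together.

\section{Theory for estimating latent spaces}\label{sec:theory}

Theorem \ref{thm:debias} describes the estimates from a single network, Theorem \ref{thm:upper} is the main upper bound, and Theorem \ref{thm:lower} is the matching lower bound. We work under two conditions.

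\begin{condition}\label{cond:par}
For positive constants $M_1$, $M_2$ and $M_3$:
\begin{itemize}
\item[(i)] all rows of $Z^\star,W_1^\star,\dots,W_T^\star$ have norm at most $M_1$;
\item[(ii)] $\mathcal G(Y_t^\star)\succeq M_2\I$ for every $t$;
\item[(iii)] $\mathcal G([Z^\star,W_t^\star,W_s^\star])\succeq M_3\I$ for at least one pair $t\neq s$.
\end{itemize}
\end{condition}

\begin{condition}\label{cond:edge}
The distributions $F_\theta$ are not point masses, and $[-2M_1^2,2M_1^2]$ lies in the interior of the natural parameter space.
\end{condition}

Condition \ref{cond:par} is Condition 2 of \citet{tian2024}. Condition \ref{cond:edge} follows from their Condition 3, with differentiability at $\pm2M_1^2$ understood as two-sided. For \eqref{eq:old} they assume in addition, as their Condition 4, that
\begin{align}\label{eq:weak}
\|\mathcal G([W_1^\star,\dots,W_T^\star])/T\|_\op\leqslant M_2^2/(8M_1^2).
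\end{align}
We do not assume \eqref{eq:weak}. The next proposition translates these assumptions into bounds on $\gamma$.

\begin{proposition}\label{prop:gap}
Assume Condition \ref{cond:par}.
\begin{itemize}
\item[(a)] For the pair in (iii) and any unit vector $x\perp\col(Z^\star)$, $x^\top(P_t^\perp+P_s^\perp)x\geqslant M_3/(9M_1^2)$. In particular, $\gamma\gtrsim1/T$.
\item[(b)] If \eqref{eq:weak} holds, then $\gamma\geqslant7/8$.
\end{itemize}
\end{proposition}

From now on we fix $\alpha\in(0,1)$ and put $\beta=\min\{1/8,(1-\alpha)/4\}$. The positive constants $C$, $c$ and $n_0$ depend only on $\alpha$, $\dmax$, $M_1$, $M_2$, $M_3$ and the family $F_\theta$, and may change from line to line. Let $\mathcal F$ be the $\sigma$-field generated by the matrices $\Omega$, the labelings, and the edges with $\Omega_{ij}=1$, in all networks.

\begin{theorem}\label{thm:debias}
Assume Conditions \ref{cond:par}--\ref{cond:edge}, $n\geqslant n_0$ and $\log T\leqslant n^\alpha$. There is an event $\mathcal A\in\mathcal F$ with $\Pr(\mathcal A^c)\leqslant(nT)^{-2}e^{-\sqrt n}$ on which the following holds conditionally on $\mathcal F$. For all $t$, $h$ and $j$, the error $D=\hat f_{j,t}^{(h)}-f_j(Y_t^\star)$ satisfies
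\[
\|\E D\|_\F\leqslant(nT)^{-3},\qquad\|D\|_{(p)}\leqslant\frac C{\sqrt n},\qquad\|\langle B,D\rangle\|_{(p)}\leqslant\frac{Cp}n\|B\|_\F
\]
for every $2\leqslant p\leqslant2n^\beta$ and every $\mathcal F$-measurable matrix $B$.
\end{theorem}

The bias is thus far below the noise level of an average over $T$ networks, and the bounds on the fluctuations do not grow with the order $K$ of the correction.

\begin{theorem}\label{thm:upper}
Assume Conditions \ref{cond:par}--\ref{cond:edge}, $n\geqslant n_0$ and $\log T\leqslant n^\alpha$. The output of Algorithm \ref{alg} satisfies
\begin{align}\label{eq:mean}
\E\dist^2(\hat Z,Z^\star)\leqslant C\Big(\frac1T+\frac1{n+n^2T\gamma^2}\Big),\qquad
\max_{1\leqslant t\leqslant T}\E\dist^2(\hat W_t,W_t^\star)\leqslant C.
\end{align}
Moreover, for every $2\leqslant p\leqslant n^\beta$,
\begin{align}
\Pr\Big[\dist^2(\hat Z,Z^\star)>C\Big(\frac1T+\frac{p^6}{n+n^2T\gamma^2}\Big)\Big]&\leqslant2e^{-p},\label{eq:tailZ}\\
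\Pr\Big[\max_{1\leqslant t\leqslant T}\dist^2(\hat W_t,W_t^\star)>C\Big]&\leqslant2Te^{-n^\beta}.\label{eq:tailW}
\end{align}
\end{theorem}

\begin{remark}
Theorem 2 of \citet{tian2024} requires \eqref{eq:weak} and, at least, $\log^8(nT)\leqslant c_\varepsilon n$ for a small constant $c_\varepsilon$. In that setting, take $\alpha=1/2$ and $p=n^{1/8}$. By Proposition \ref{prop:gap}(b), with probability $1-O((nT)^{-\varepsilon})$,
\[
\dist^2(\hat Z,Z^\star)\leqslant C/T\qquad\text{and}\qquad\max_t\dist^2(\hat W_t,W_t^\star)\leqslant C.
\]
Their corresponding bounds are \eqref{eq:old} and $\log(nT)$. Theorem \ref{thm:upper} also covers Case (C) of their simulations, in which $T-4$ of the matrices $W_t^\star$ coincide and \eqref{eq:weak} fails. There $\gamma=4/T$, and \eqref{eq:mean} gives the rate $1/T$ for $T\lesssim n$.
\end{remark}

For the lower bound, let $\mathfrak P(\gamma_0)$ be the set of parameters that satisfy Condition \ref{cond:par} and have $\gamma\geqslant\gamma_0$. The restriction on $M_2$ and $M_3$ below makes this set rich enough; if they are too large relative to $M_1$, it is empty.

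\begin{theorem}\label{thm:lower}
Assume Condition \ref{cond:edge} and $\max\{M_2,M_3\}\leqslant M_1^2/(48\dmax)$. For all $n\geqslant n_0$, $T\geqslant2$ and $0\leqslant\gamma_0\leqslant1/4$,
\begin{align*}
\inf_{\tilde Z}\sup_{\mathfrak P(\gamma_0)}\Pr\Big[\dist^2(\tilde Z,Z^\star)\geqslant c\Big(\frac1T+\frac1{n+n^2T\gamma_0^2}\Big)\Big]&\geqslant\frac18,\\
\inf_{\tilde W_1}\sup_{\mathfrak P(\gamma_0)}\Pr\big[\dist^2(\tilde W_1,W_1^\star)\geqslant c\big]&\geqslant\frac18,
\end{align*}
where the infima are over all estimators, including randomized ones.
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} identify the minimax risk for every family allowed by Condition \ref{cond:edge}. For $T\leqslant n$ it is of order $1/T$, whatever the separation. For $n<T\leqslant\exp(n^\alpha)$,
\[
\inf_{\tilde Z}\sup_{\mathfrak P(\gamma_0)}\E\dist^2(\tilde Z,Z^\star)\asymp
\begin{cases}
1/T,&1/n\leqslant\gamma_0\leqslant1/4,\\
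1/(n^2T\gamma_0^2),&(nT)^{-1/2}\leqslant\gamma_0\leqslant1/n,\\
1/n,&0\leqslant\gamma_0\leqslant(nT)^{-1/2}.
\end{cases}
\]
Taking $\gamma_0=0$ shows that $\max\{1/T,1/n\}$ is the exact minimax rate when nothing beyond Conditions \ref{cond:par}--\ref{cond:edge} is assumed.

Some restriction on $T$ in Theorem \ref{thm:upper} is unavoidable, for a reason similar to the failure of identification in short binary panels \citep{chamberlain2010}.

\begin{proposition}\label{prop:floor}
In the setting of Theorem \ref{thm:lower}, let the edges be Bernoulli and fix $n\geqslant n_0$. There is $c_n>0$ such that $\inf_{\tilde Z}\sup_{\mathfrak P(1/4)}\E\dist^2(\tilde Z,Z^\star)\geqslant c_n$ for all $T\geqslant2$.
\end{proposition}

\section{Discussions}\label{sec:disc}

Under model \eqref{eq:model}, the shared latent vectors can be estimated at the oracle rate far beyond $T\asymp n$. Throughout the range $\log T\leqslant n^\alpha$, the only obstruction is a direction that is almost shared, and \eqref{eq:new} gives its exact cost.

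Several questions remain. Our results concern rates. Algorithm \ref{alg} splits the edges and loses a constant factor, so we do not claim that it attains the Cram\'er--Rao bound, and we have not studied it numerically. We also do not determine whether the one-step estimator of \citet{tian2024} itself has an error floor. For binary edges, the largest $T$ at which the rate $1/T$ is attainable is not known; Proposition \ref{prop:floor} shows only that it is finite. Sparse networks and growing latent dimensions are not covered.

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}\Large\bfseries Supplementary Material\end{center}

\paragraph{Notation and conventions.}
Under Condition \ref{cond:edge}, the Laplace transform $e^{\nu}$ is holomorphic and non-zero on a complex neighborhood of $[-2M_1^2,2M_1^2]$. By compactness and Cauchy's estimates, uniformly over $\theta$ in this interval and for $A\sim F_\theta$,
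\begin{align}\label{eq:family}
c\leqslant\mu'(\theta)\leqslant C,\qquad|\mu^{(q)}(\theta)|\leqslant C^qq!,\qquad\E|A|^q\leqslant C^qq!\qquad(q\geqslant1).
\end{align}
We put $\delta=(K/n)^{1/16}$. If $\log T\leqslant n^\alpha$, then $K\leqslant4n^\alpha$ for $n\geqslant n_0$, and so
\begin{align}\label{eq:delta}
\delta\leqslant2n^{-(1-\alpha)/16}.
\end{align}
In particular, $C\delta$ can be made as small as needed by increasing $n_0$.

\section{Proofs of Propositions}

\subsection{Proof of Proposition \ref{prop:identity}}

The null space of $L$ is $\bigcap_t\col(Y_t^\star)$, which equals $\col(Z^\star)$ because $\gamma>0$. We have $Y_t^{\star\top}f_2(Y_t^\star)Y_t^\star=n\I_{d_t}$. Averaging the upper left blocks gives $Z^{\star\top}HZ^\star=n\I_k$. Writing $Z^\star=UB$ with $B$ invertible, we obtain $BB^\top=n(U^\top HU)^{-1}$. \qed

\subsection{Proof of Proposition \ref{prop:gap}}

Note that $M_2,M_3\leqslant M_1^2$. Let $x\perp\col(Z^\star)$ be a unit vector.

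(a) Let $\epsilon^2=x^\top(P_t^\perp+P_s^\perp)x$. We may assume $\epsilon\leqslant1$. Write $P_tx=Z^\star a+W_t^\star b$ and $P_sx=Z^\star a'+W_s^\star b'$. Since $\|P_tx-P_sx\|_2\leqslant2\epsilon$, Condition \ref{cond:par}(iii) gives $\|b\|_2\leqslant2\epsilon(nM_3)^{-1/2}$. Hence
\[
1-\epsilon^2\leqslant x^\top P_tx=x^\top W_t^\star b\leqslant2\epsilon M_1M_3^{-1/2},
\]
and therefore $1\leqslant3\epsilon M_1M_3^{-1/2}$.

(b) We have $x^\top P_tx\leqslant\|Y_t^{\star\top}x\|_2^2/(nM_2)=\|W_t^{\star\top}x\|_2^2/(nM_2)$. By \eqref{eq:weak}, the average over $t$ is at most $M_2/(8M_1^2)\leqslant1/8$. \qed

\subsection{Proof of Proposition \ref{prop:floor}}\label{sec:base}

We first define a \emph{base configuration}, which is used again for Theorem \ref{thm:lower}. Take $2\dmax+1$ disjoint groups of $n'=\lfloor n/(2\dmax+1)\rfloor$ nodes, and reserve one group $S$. Multiply the indicator vectors of the other groups by $m=M_1/2$. Call $k+1$ of these vectors $u_0,u_1,\dots,u_k$. From the others, form two disjoint lists of $\dmax-k$ vectors, one for odd $t$ and one for even $t$. Let $Z^0=[u_1,\dots,u_k]$, and let $W_t^0$ consist of the first $k_t$ vectors of the list for $t$.

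The rows of these matrices have norm at most $M_1/2$. The Gram matrices in Condition \ref{cond:par}, with the pair $(1,2)$ in (iii), are diagonal with entries $m^2n'/n\geqslant2\max\{M_2,M_3\}$. The separation is at least $1-\lceil T/2\rceil/T\geqslant1/3$. Hence there is $\epsilon>0$, not depending on $T$, such that moving each of $Z^0,W_1^0,\dots,W_T^0$ by at most $\epsilon$ in Frobenius norm gives a parameter in $\mathfrak P(1/4)$.

Let $N=2^{n(n+1)/2}$, and let $\mathbf p(Z,W)\in\R^N$ be the vector of probabilities of all binary networks. Its coordinate at the network $A$ is a positive function of $(Z,W)$ times $\exp\{q_A(Z)+q_A(W)\}$, where $q_A(W)=\sum_{i\leqslant j}A_{ij}\langle w_i,w_j\rangle$. The functions $e^{q_A}$ are linearly independent on every open set. Indeed, a linear relation extends to all $W$ by analyticity. The polynomials $q_A$ are distinct, so they take distinct values at some $W$, and then the functions $x\mapsto\exp\{x^2q_A(W)\}$ are linearly independent.

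It follows that there are $W^{(1)},\dots,W^{(N)}$ within $\epsilon$ of $W_t^0$ such that the vectors $\mathbf p(Z^0,W^{(l)})$ form a basis of $\R^N$. Let $Z^1=(1+\epsilon')Z^0$. For small $\epsilon'>0$, continuity gives
\[
\frac1N\sum_l\mathbf p(Z^0,W^{(l)})=\sum_l\lambda_l\,\mathbf p(Z^1,W^{(l)})
\]
with all $\lambda_l>0$. Summing the coordinates shows that $\sum_l\lambda_l=1$. Since $W_t^0$ takes at most $2\dmax$ values, one $\epsilon'$ works for all $t$ and $T$. Drawing the $W_t$ independently from these two mixing distributions gives two priors on $\mathfrak P(1/4)$ with the same law of the data. The minimax risk is therefore at least $\dist^2(Z^0,Z^1)/4>0$. \qed

\section{Proofs of Theorems}

\subsection{Preliminary Lemmas}

The first lemma constructs the event $\mathcal A$.

\begin{lemma}\label{lem:event}
Under the assumptions of Theorem \ref{thm:debias}, there is $\mathcal A\in\mathcal F$ with $\Pr(\mathcal A^c)\leqslant(nT)^{-2}e^{-\sqrt n}$ on which every network satisfies:
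\begin{itemize}
\item[(i)] $G\succeq M_2\I/2$, and there is an orthogonal $Q$ such that $X=Y^\star Q-V$ has $\|X\|_\ti\leqslant C\delta$ and $G^{-1}V^\top X$ is symmetric;
\item[(ii)] $\max_{h,a}|\Gamma_{h,a}-J/n|_V\leqslant C\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
We show that one network fails with probability at most $Cn\exp(-c\sqrt{Kn})$. This suffices by a union bound, because $K\geqslant3\log(nT)$ and $c\sqrt{Kn}\geqslant2K+\sqrt n$ for $n\geqslant n_0$.

(i) Let $\Xi=\tilde A-\mu(\Theta^\star)$. Its entries on and above the diagonal are independent and centered, and they satisfy moment bounds of the form \eqref{eq:family}. Also $\E(|\Xi_{ij}|-1/\delta)_+\leqslant\delta\,\E\Xi_{ij}^2$. Since $\delta^8n=\sqrt{Kn}$, Lemma \ref{lem:bern} shows that, outside an event of the stated probability,
\[
\|\Xi\|_\op\leqslant\delta^4n,\qquad\max_i\Big\|\sum_j\Xi_{ij}y_j^\star\Big\|_2\leqslant\delta^4n,\qquad\max_i\sum_j(|\Xi_{ij}|-1/\delta)_+\leqslant C\delta n.
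\]
The matrix $\Theta^\star$ is feasible in \eqref{eq:pilot1}, and feasible matrices have nuclear norm at most $2M_1^2n$. Strong concavity gives
\[
c\|\tilde\Theta-\Theta^\star\|_\F^2\leqslant\langle\Xi,\tilde\Theta-\Theta^\star\rangle\leqslant C\delta^4n^2 .
\]
As $\|\tilde Y\tilde Y^\top-\Theta^\star\|_\F\leqslant2\|\tilde\Theta-\Theta^\star\|_\F$, Lemma \ref{lem:tu} yields $\dist(\tilde Y,Y^\star)\leqslant C\delta^2\sqrt n$. The three bounds on $\Xi$ are unchanged when $Y^\star$ is rotated, so we may assume that $\|\tilde Y-Y^\star\|_\F\leqslant C\delta^2\sqrt n$. Then $\mathcal G(\tilde Y)\succeq M_2\I/2$. Also $\|\tilde y_j\|_2^2\leqslant2M_1^2$, because $\tilde Y\tilde Y^\top\preceq\tilde\Theta$.

The objective in \eqref{eq:pilot2} is thus $cn$-strongly concave, and $y_i^\star$ is feasible. So $cn\|v_i-y_i^\star\|_2$ is at most the norm of its gradient at $y_i^\star$. This norm is bounded by
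\begin{align*}
&\Big\|\sum_j\Xi_{ij}y_j^\star\Big\|_2+\sum_j(|\Xi_{ij}|+C)\|\tilde y_j-y_j^\star\|_2\\
&\qquad\leqslant\delta^4n+(1/\delta+C)\sqrt n\,\|\tilde Y-Y^\star\|_\F+C\sum_j(|\Xi_{ij}|-1/\delta)_+\leqslant C\delta n.
\end{align*}
Hence $\|V-Y^\star\|_\ti\leqslant C\delta$ and $G\succeq M_2\I/2$. The matrix $G^{-1}V^\top Y^\star/n$ is within $C\delta$ of the identity. Write its polar decomposition as $BQ^\top$, with $B$ symmetric and positive definite. Then $B$, and hence $Q$, is within $C\delta$ of the identity. With this $Q$ we have $\|X\|_\ti\leqslant C\delta$ and $G^{-1}V^\top X/n=B-\I$.

(ii) Let $\bar\Gamma=2(J-\Omega)/n$. The entries of $\bar\Gamma-J/n$ on and above the diagonal are independent signs divided by $n$. By Lemma \ref{lem:bern}, $|\bar\Gamma-J/n|_{Y^\star}\leqslant\delta^4$ outside an event of probability $Cn\exp(-c\sqrt{Kn})$. Together with (i), this gives $|\bar\Gamma-J/n|_V\leqslant C\delta$.

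Now condition on $\Omega$ and $V$, and consider one random labeling. The entries of $\Gamma_{h,a}-\bar\Gamma$ on and above the diagonal are independent and centered. By \eqref{eq:pi}, they are bounded by $CK/n$ and have variance at most $CK/n^2$. Lemma \ref{lem:bern} gives
\[
\Pr\Big(\max_{h,a}|\Gamma_{h,a}-\bar\Gamma|_V>\delta^4\ \Big|\ \Omega,V\Big)\leqslant CKn\exp(-c\sqrt{n/K})\leqslant1/2 .
\]
All $n$ labelings fail with probability at most $2^{-n}$, and (ii) follows from the triangle inequality.
\end{proof}

The next lemma bounds sums in Frobenius norm without a logarithmic loss.

\begin{lemma}\label{lem:sum}
Let $p\geqslant2$, and let $D_1,\dots,D_T$ be independent centered random matrices with $\|D_t\|_{(2p)}\leqslant a_t$ and $\|\langle B,D_t\rangle\|_{(p)}\leqslant b_t\|B\|_\F$ for all fixed $B$. Then
\[
\Big\|\sum_tD_t\Big\|_{(2p)}\leqslant\Big(\sum_ta_t^2\Big)^{1/2}+2\Big(p\sum_tb_t^2\Big)^{1/2}.
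\]
\end{lemma}

\begin{proof}
Let $S_t=\sum_{s\leqslant t}D_s$ and $x=\|S_T\|_{(2p)}$. By Jensen's inequality, $\|S_t\|_{(p)}\leqslant x$ for all $t$. In the identity $\|S_T\|_\F^2=\sum_t\|D_t\|_\F^2+2\sum_t\langle S_{t-1},D_t\rangle$, the last sum is a martingale, and $\|\langle S_{t-1},D_t\rangle\|_{(p)}\leqslant b_tx$. Lemma \ref{lem:rio} gives $x^2\leqslant\sum_ta_t^2+2x(p\sum_tb_t^2)^{1/2}$, which implies the claim.
\end{proof}

The last lemma is a perturbation bound that weighs each direction by its own eigenvalue.

\begin{lemma}\label{lem:pert}
Let $L\succeq0$ have a null space with orthonormal basis $U\in\R^{n\times k}$, and let $\gamma_*$ be its smallest positive eigenvalue. Put $\Lambda=L+\gamma_*UU^\top$. For a symmetric $E$, let $\hat U$ contain orthonormal eigenvectors of $L+E$ for its $k$ smallest eigenvalues. Then
\[
\dist(\hat U,U)\leqslant16\sqrt{2k}\,\big(\|\Lambda^{-1}EU\|_\F+\|\Lambda^{-1/2}E\Lambda^{-1/2}\|_\F^2\big).
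\]
\end{lemma}

\begin{proof}
Let $e=\|\Lambda^{-1/2}E\Lambda^{-1/2}\|_\F$. Let $\hat u$ be a column of $\hat U$ with eigenvalue $\hat\lambda$, and let $w=(\I_n-UU^\top)\hat u$. Since $\dist(\hat U,U)\leqslant\sqrt2\|(\I_n-UU^\top)\hat U\|_\F$, it suffices to bound $\|w\|_2$. If $e>1/4$, then $\|w\|_2\leqslant1\leqslant16e^2$.

Suppose that $e\leqslant1/4$. The Courant--Fischer formula, applied to $\col(U)$, gives $\hat\lambda\leqslant e\gamma_*\leqslant\gamma_*/4$. Hence $\Lambda-\hat\lambda\I_n\succeq3\Lambda/4$. The eigenvector equation implies $(\Lambda-\hat\lambda\I_n)w=-(\I_n-UU^\top)E\hat u$, and $\Lambda$ commutes with $UU^\top$. Therefore
\[
\|\Lambda^{1/2}w\|_2\leqslant\tfrac43\|\Lambda^{-1/2}E\hat u\|_2\leqslant\tfrac43e\big(\gamma_*^{1/2}+\|\Lambda^{1/2}w\|_2\big),
\]
so $\|\Lambda^{1/2}w\|_2\leqslant2e\gamma_*^{1/2}$. Using the same equation again,
\[
\|w\|_2\leqslant\tfrac43\|\Lambda^{-1}E\hat u\|_2\leqslant\tfrac43\big(\|\Lambda^{-1}EU\|_\F+\gamma_*^{-1/2}e\|\Lambda^{1/2}w\|_2\big)\leqslant\tfrac43\big(\|\Lambda^{-1}EU\|_\F+2e^2\big).\qedhere
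\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:debias}}

\paragraph{Outline.}
Fix $t$, $h$ and $f=f_j$, and work conditionally on $\mathcal F$, on the event of Lemma \ref{lem:event}. The labelled edges keep their original independent laws, so $\xi_0,\dots,\xi_{K-1}$ are independent. Each $\Gamma_a$ is symmetric and non-negative, with row sums at most $2$. Step 1 bounds $\mathcal R_a$. Step 2 writes $\hat f$ as a sum of multilinear forms in the $\xi_a$. Step 3 bounds the bias, and Step 4 bounds the fluctuations.

\paragraph{Step 1: Bounds on $\mathcal R_a$.}
The map $B\mapsto(\I_n-P_V/2)BG^{-1}$ has norm at most $C$ with respect to both $\|\cdot\|_\F$ and $\|\cdot\|_\ti$, because the entries of $P_V$ are $O(1/n)$. Let $\Delta=\Gamma_a-J/n$, and let $B$ have rows $b_i$. The $i$-th row of $\{\Delta\circ(BV^\top+VB^\top)\}V$ is
\[
b_i^\top\sum_l\Delta_{il}v_lv_l^\top+v_i^\top\sum_l\Delta_{il}b_lv_l^\top .
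\]
We have $\sum_i\|\sum_l\Delta_{il}b_lv_l^\top\|_\F^2\leqslant C\|\Delta\|_\op^2\|B\|_\F^2$ and $\sum_l|\Delta_{il}|\leqslant3$. Lemma \ref{lem:event}(ii) thus gives
\[
\|\mathcal E_a(B)\|_\F\leqslant C\delta\|B\|_\F,\qquad\|\mathcal E_a(B)\|_\ti\leqslant C\|B\|_\ti .
\]
It follows that $\|\mathcal E_a^q(B)\|_\ti\leqslant\min\{C^q,\sqrt n(C\delta)^q\}\|B\|_\ti$. By \eqref{eq:delta}, the sum of these factors over $q$ is at most a constant: use the first bound for $q\leqslant16/(1-\alpha)$ and the second for larger $q$. Hence $(\mathrm{Id}+\mathcal E_a)^{-1}$ exists and has norm at most $C$ with respect to both norms. By the Cauchy--Schwarz inequality, every $n\times n$ matrix $D$ satisfies
\begin{align}\label{eq:R}
\|\mathcal R_a(D)\|_\ti\leqslant C\max_{i,l}|D_{il}|,\qquad\|\mathcal R_a(D)\|_\F^2\leqslant C\sum_{i,l}\Gamma_{a,il}D_{il}^2 .
\end{align}

\paragraph{Step 2: Multilinear expansions.}
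Call an $r$-linear map $\Phi:(\R^{n\times d})^r\to\R^{n\times d}$ \emph{$\kappa$-bounded} if, for all arguments and every $1\leqslant s\leqslant r$,
\begin{align*}
\|\Phi[B_1,\dots,B_r]\|_\ti&\leqslant\kappa\prod_{s'}\|B_{s'}\|_\ti,\\
\|\Phi[B_1,\dots,B_r]\|_\F&\leqslant\kappa\|B_s\|_\F\prod_{s'\neq s}\|B_{s'}\|_\ti .
\end{align*}
When such maps are substituted into one another, the constants multiply.

Expand \eqref{eq:N} without changing the order of any factors. In each term with $r$ occurrences of $X$, replace these occurrences by $B_1,\dots,B_r$ from left to right. This defines $r$-linear maps with $\mathcal N(X)=\sum_{r\geqslant2}\mathcal N_r[X,\dots,X]$. There are at most $C^r$ terms of degree $r$, and they involve only $C_q$ with $q\leqslant r$. By \eqref{eq:family},
\[
|\mathcal N_r[B_1,\dots,B_r]_{il}|\leqslant C^r\prod_{s=1}^r(\|b_{s,i}\|_2+\|b_{s,l}\|_2),
\]
where $b_{s,i}$ is the $i$-th row of $B_s$. By \eqref{eq:R} and the bound on the row and column sums of $\Gamma_a$, the map $\mathcal R_a\mathcal N_r$ is $C^r$-bounded.

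In the same way, the Neumann series of $\mathcal G(V+X)^{-1}$ around $G^{-1}$ gives
\begin{align}\label{eq:fr}
f(V+X)=f(V)+\sum_{r\geqslant1}f^{[r]}[X,\dots,X],\qquad
\|f^{[r]}[B_1,\dots,B_r]\|_\F\leqslant C^r\prod_{s=1}^r\frac{\|B_s\|_\F}{\sqrt n}.
\end{align}
Indeed, $f^{[r]}$ is a sum of at most $C^r$ products. Each product has $O(r)$ factors taken from $V/\sqrt n$, $G^{-1}$, $B_s/\sqrt n$ and their transposes.

These expansions do not use commutativity, so they also hold for arrays. Block $(a,b)$ of a term of degree $r$ is then a sum over chains $a=a_0<\dots<a_r=b$. By induction on $b-a$, \eqref{eq:rec} gives $X_{ab}=\Phi_{ab}[\xi_a,\dots,\xi_{b-1}]$, where $\Phi_{a,a+1}$ is the identity and
\[
\Phi_{ab}=-\sum_{r\geqslant2}\ \sum_{a=a_0<\dots<a_r=b}\mathcal R_a\mathcal N_r[\Phi_{a_0a_1},\dots,\Phi_{a_{r-1}a_r}].
\]
Unfolding this recursion gives one term for each rooted plane tree with $b-a$ leaves in which every internal node has at least two children. Such a tree has fewer than $2(b-a)$ edges, so there are at most $16^{b-a}$ of them. A tree with $q$ edges contributes a $C^q$-bounded map. Hence $\Phi_{ab}$ is $C^{b-a}$-bounded. Similarly,
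\begin{align}\label{eq:Psi}
\hat f=f(V)+\sum_{b=1}^K\Psi_b[\xi_0,\dots,\xi_{b-1}],\qquad
\Psi_b=\sum_{r\geqslant1}\ \sum_{0=a_0<\dots<a_r=b}f^{[r]}[\Phi_{a_0a_1},\dots,\Phi_{a_{r-1}a_r}].
\end{align}
There are $2^{b-1}$ chains in $\Psi_b$. So for every $0\leqslant a<b$,
\begin{align}\label{eq:Psibound}
\|\Psi_b[B_0,\dots,B_{b-1}]\|_\F\leqslant C^b\,\frac{\|B_a\|_\F}{\sqrt n}\prod_{a'\neq a}\|B_{a'}\|_\ti\leqslant C^b\prod_{a'}\|B_{a'}\|_\ti .
\end{align}

\paragraph{Step 3: Bias.}
Introduce a scalar variable $\zeta$ and the power series
\[
\bar\xi_a(\zeta)=\zeta X+\mathcal R_a\{\mathcal N(\zeta X)\},\qquad
g(\zeta)=f(V)+\sum_{b=1}^K\Psi_b[\bar\xi_0(\zeta),\dots,\bar\xi_{b-1}(\zeta)]-f(V+\zeta X).
\]
By \eqref{eq:moment}, $\bar\xi_a(1)=\E\xi_a$. Also $f(V+X)=f(Y^\star)$. Independence and multilinearity therefore give $\E\hat f-f(Y^\star)=g(1)$. We first show that
\begin{align}\label{eq:vanish}
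g(\zeta)=O(\zeta^{K+1}),
\end{align}
where $O(\zeta^l)$ denotes a power series whose coefficients of degree below $l$ are zero.

Let $x_{ab}=\Phi_{ab}[\bar\xi_a(\zeta),\dots,\bar\xi_{b-1}(\zeta)]$, which is $O(\zeta^{b-a})$, and let $s_a=\sum_{a<b\leqslant K}x_{ab}$. We claim that
\begin{align}\label{eq:claim}
s_a=\zeta X+O(\zeta^{K-a+1}),\qquad0\leqslant a\leqslant K.
\end{align}
This holds for $a=K$, since $s_K=0$. Suppose it holds for all indices larger than $a$. Then every $r$-linear map $\Upsilon$ satisfies
\begin{align}\label{eq:chain}
\sum_{a=a_0<\dots<a_r\leqslant K}\Upsilon[x_{a_0a_1},\dots,x_{a_{r-1}a_r}]=\Upsilon[s_a,\zeta X,\dots,\zeta X]+O(\zeta^{K-a+1}).
\end{align}
For $r=1$ this is the definition of $s_a$. For $r\geqslant2$, summing over $a_r$ turns the last argument into $s_{a_{r-1}}=\zeta X+O(\zeta^{K-a_{r-1}+1})$. The other arguments together contribute $O(\zeta^{a_{r-1}-a})$. So the last argument can be replaced by $\zeta X$ at a cost of $O(\zeta^{K-a+1})$, and \eqref{eq:chain} follows by induction on $r$.

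Now sum the recursion for $\Phi_{ab}$ over $b$, and apply \eqref{eq:chain} with $\Upsilon=\mathcal R_a\mathcal N_r$. By the definition of $\bar\xi_a(\zeta)$,
\[
s_a-\zeta X=-\sum_{r\geqslant2}\mathcal R_a\mathcal N_r[s_a-\zeta X,\zeta X,\dots,\zeta X]+O(\zeta^{K-a+1}).
\]
If $s_a-\zeta X=O(\zeta^l)$, then the sum on the right is $O(\zeta^{l+1})$. Iterating proves \eqref{eq:claim}. Applying \eqref{eq:chain} with $a=0$ and $\Upsilon=f^{[r]}$, and then \eqref{eq:claim} with $a=0$, proves \eqref{eq:vanish}.

It remains to bound the higher coefficients. Let $\varphi(u)=u+\sum_{r\geqslant2}C^ru^r$, and write
\[
\sum_{b\geqslant1}C^b\varphi(u)^b+\sum_{r\geqslant1}C^ru^r=\sum_{l\geqslant1}\kappa_lu^l .
\]
This scalar series does not depend on $n$ or $K$ and has a positive radius of convergence. Hence $\kappa_l\leqslant C^l$ for a larger constant $C$. By Step 2, the coefficient of $\zeta^l$ in $g$ has Frobenius norm at most $\kappa_l\|X\|_\ti^l\leqslant(C\delta)^l$. All the series above therefore converge absolutely at $\zeta=1$, and
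\[
\|\E\hat f-f(Y^\star)\|_\F\leqslant\sum_{l>K}(C\delta)^l\leqslant e^{-K}\leqslant(nT)^{-3}.
\]

\paragraph{Step 4: Fluctuations.}
Let $\eta_a=\{\Gamma_a\circ(R-\E R)\}V$ and $\sigma_a^2=1/(n\pi_a)$. By Step 1, $\xi_a-\E\xi_a$ is the image of $\eta_a$ under a linear map that is bounded in both norms. The variable $\langle B,\eta_a\rangle$ is a linear combination of independent centered residuals. Since $\sum_l\Gamma_{a,il}^2\leqslant4\sigma_a^2$, its squared coefficients sum to at most $C\sigma_a^2\|B\|_\F^2$. By Lemma \ref{lem:bern},
\begin{align}\label{eq:eta}
\|\langle B,\eta_a\rangle\|_{(q)}\leqslant Cq\sigma_a\|B\|_\F\qquad\text{for all }q\geqslant2.
\end{align}
For $2\leqslant p\leqslant2n^\beta$ we deduce three bounds:
\begin{align}
\|\langle B,\xi_a-\E\xi_a\rangle\|_{(p)}&\leqslant Cp\,2^{a/2}n^{-1/2}\|B\|_\F,\label{eq:x1}\\
\|\xi_a-\E\xi_a\|_{(p)}&\leqslant C2^{a/2},\label{eq:x2}\\
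\|\E\xi_a\|_\ti+\big\|\,\|\xi_a\|_\ti\big\|_{(p)}&\leqslant C\delta.\label{eq:x3}
\end{align}
The first follows from \eqref{eq:eta} and \eqref{eq:pi}.

For \eqref{eq:x2}, split $\eta_a$ into the contributions of the entries $(i,l)$ with $l\geqslant i$ and with $l<i$. Each part has independent rows, and each row has $\|\cdot\|_{(q)}$ norm at most $Cq\sigma_a$, as in \eqref{eq:eta}. By Lemma \ref{lem:rio}, the squared Frobenius norm of each part has $\|\cdot\|_{(p)}$ norm at most $Cn\sigma_a^2+C\sqrt{pn}\,p^2\sigma_a^2$. This is at most $C2^a$, because $p^5\leqslant Cn$.

For \eqref{eq:x3}, Step 2 and \eqref{eq:moment} give $\|\E\xi_a\|_\ti\leqslant C\delta$. Applying \eqref{eq:eta} to each entry with $q=p+\log n$ gives
\[
\big\|\,\|\eta_a\|_\ti\big\|_{(p)}\leqslant C(p+\log n)(K/n)^{1/2}=C(p+\log n)\delta^8 .
\]
This is at most $C\delta$, by \eqref{eq:delta} and $\beta\leqslant(1-\alpha)/4$.

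Finally, telescoping in \eqref{eq:Psi} gives
\[
\hat f-\E\hat f=\sum_{b=1}^K\sum_{a=0}^{b-1}\Psi_b[\E\xi_0,\dots,\E\xi_{a-1},\ \xi_a-\E\xi_a,\ \xi_{a+1},\dots,\xi_{b-1}].
\]
By \eqref{eq:Psibound}, \eqref{eq:x2}, \eqref{eq:x3} and independence, the term $(a,b)$ has $\|\cdot\|_{(p)}$ norm at most $C^b\delta^{b-1}n^{-1/2}$. Given the other folds, its inner product with $B$ is a linear functional of $\xi_a-\E\xi_a$, whose norm is bounded by \eqref{eq:Psibound}. By \eqref{eq:x1} and \eqref{eq:x3}, this inner product has $\|\cdot\|_{(p)}$ norm at most $C^b\delta^{b-1}p\,n^{-1}\|B\|_\F$. Since $\sum_bbC^b\delta^{b-1}$ is bounded by a constant, adding the bias from Step 3 completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Fix $2\leqslant p\leqslant n^\beta$. Until Step 4 we work conditionally on $\mathcal F$, on the event $\mathcal A$. The weights $\omega_t$ are then fixed, and the estimates for different $(t,h)$ are independent. Let $L$, $H$ and $U$ be as in Proposition \ref{prop:identity}, let $\gamma_*$ and $\Lambda$ be as in Lemma \ref{lem:pert}, and put $E=\hat L-L$.

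\paragraph{Step 1: The spectrum of $L$.}
By Lemma \ref{lem:event}(i), $\max_t\|P_{V_t}-P_t\|_\op\leqslant C\delta$. By Proposition \ref{prop:gap}(a) and Weyl's inequality, the $(k+1)$-th smallest eigenvalue of $P_{\hat t}^\perp+P_{\hat s}^\perp$ is at least $c$. This matrix vanishes on $\col(Z^\star)$, so
\begin{align}\label{eq:gstar}
\gamma_*\geqslant\gamma+c(nT)^{-1/2}.
\end{align}
Let $x_1,\dots,x_n$ be orthonormal eigenvectors of $\Lambda$, with eigenvalues $g_i\geqslant\gamma_*$ and $U=[x_1,\dots,x_k]$. We have $\Lambda\succeq\I_n-\sum_t\omega_tP_t$ and $\operatorname{tr}(\sum_t\omega_tP_t)\leqslant2\dmax$. Hence $\mathcal J=\{i:g_i<1/2\}$ has at most $4\dmax$ elements.

\paragraph{Step 2: The pooled errors.}
Let $D_t^{(h)}=\hat f_{1,t}^{(h)}-P_t$. Then $E=\sum_t\omega_tE_t$, where
\[
E_t=\sym\big(-D_t^{(1)}P_t^\perp-P_t^\perp D_t^{(2)}+D_t^{(1)}D_t^{(2)}\big).
\]
Theorem \ref{thm:debias} and independence give $\|\E E_t\|_\F\leqslant3(nT)^{-3}$ and $\|E_t\|_{(2p)}\leqslant Cn^{-1/2}$. Conditioning on $D_t^{(2)}$ in $\langle B,D_t^{(1)}D_t^{(2)}\rangle=\langle BD_t^{(2)\top},D_t^{(1)}\rangle$, we also obtain
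\begin{align}\label{eq:Et}
\|\langle B,E_t\rangle\|_{(2p)}\leqslant\frac{Cp}n\Big(\|BP_t^\perp\|_\F+\|P_t^\perp B\|_\F+\frac{\|B\|_\F}{\sqrt n}\Big).
\end{align}
We have $\sum_t\omega_t\leqslant2$, $\sum_t\omega_t^2\leqslant C/T$ and $p^3\leqslant n$. Applying Lemma \ref{lem:sum} to the centered summands of $E$ and of $\hat H-H$ yields
\begin{align}\label{eq:EF}
\|E\|_{(2p)}+\|\hat H-H\|_{(2p)}\leqslant C(nT)^{-1/2}.
\end{align}
For a unit vector $x$, the definition of the weights gives
\[
\sum_t\omega_t^2\|P_t^\perp x\|_2^2\leqslant\frac2{T^2}\sum_t\|P_t^\perp x\|_2^2+\frac4{nT}\leqslant\frac CT\Big(x^\top\Lambda x+\frac1n\Big).
\]
So by \eqref{eq:Et} and Lemma \ref{lem:rio}, the entries $e_{il}=x_i^\top Ex_l$ satisfy
\begin{align}\label{eq:entry}
\|e_{il}\|_{(2p)}^2\leqslant\frac{Cp^3}{n^2T}\Big(g_i+g_l+\frac1n\Big).
\end{align}

\paragraph{Step 3: The shared factors.}
Put
\[
r=\frac1{nT}+\frac{p^6}{n^3T\gamma_*^2}.
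\]
By \eqref{eq:gstar}, $r\leqslant C$. The inequality between the arithmetic and geometric means gives
\begin{align}\label{eq:amgm}
\frac{p^3}{n^2T}\Big(\frac1{\gamma_*}+\frac1{n\gamma_*^2}\Big)\leqslant2r.
\end{align}
Separating the indices in $\mathcal J$ from the others,
\begin{align*}
\|\Lambda^{-1}EU\|_\F^2&\leqslant4\|E\|_\F^2+\sum_{i\in\mathcal J,\ l\leqslant k}\frac{e_{il}^2}{g_i^2},\\
\|\Lambda^{-1/2}E\Lambda^{-1/2}\|_\F^2&\leqslant\frac2{\gamma_*}\|E\|_\F^2+\sum_{i,l\in\mathcal J}\frac{e_{il}^2}{g_ig_l}.
\end{align*}
Both sums have a bounded number of terms, and $g_l=\gamma_*$ for $l\leqslant k$. By \eqref{eq:entry} and \eqref{eq:amgm}, each term has $\|\cdot\|_{(p)}$ norm at most $Cr$. By \eqref{eq:EF} and \eqref{eq:gstar}, the variable $\|E\|_\F^2/\gamma_*$ has $\|\cdot\|_{(p)}$ norm at most $C(nT)^{-1/2}\leqslant C\sqrt r$. Lemma \ref{lem:pert} now gives $\|\dist(\hat U,U)\|_{(p)}\leqslant C\sqrt r$.

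Rotate $U$ so that $\|\hat U-U\|_\F=\dist(\hat U,U)$. By Proposition \ref{prop:identity} and $\|Z^\star\|_\op^2\leqslant nM_1^2$, we have $U^\top HU\succeq M_1^{-2}\I_k$, and $\sqrt n\,U\psi(U^\top HU)$ is a rotation of $Z^\star$. The function $\psi$ is bounded and Lipschitz on $\R$, so it is Lipschitz on symmetric matrices in Frobenius norm. Also $\|H\|_\op\leqslant1/M_2$. Therefore
\[
\dist(\hat Z,Z^\star)\leqslant C\sqrt n\,\{\dist(\hat U,U)+\|\hat H-H\|_\F\}.
\]
Combining this with \eqref{eq:EF} and \eqref{eq:gstar},
\begin{align}\label{eq:Zp}
\|\dist(\hat Z,Z^\star)\|_{(p)}^2\leqslant Cnr\leqslant C\Big(\frac1T+\frac{p^6}{n+n^2T\gamma^2}\Big).
\end{align}

\paragraph{Step 4: The individual factors and the conclusion.}
Let $B_t=n\sym(\hat f_{0,t}^{(1)})-\hat Z\hat Z^\top$. The projection $\mathcal P$ does not increase the distance to any rotation of $W_t^\star$. By the definition of $\mathcal S_{k_t}$, Lemma \ref{lem:tu} and $\|\hat Z\|_\op\leqslant M_1\sqrt n$,
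\[
\dist(\hat W_t,W_t^\star)\leqslant\frac C{\sqrt n}\|B_t-W_t^\star W_t^{\star\top}\|_\F\leqslant C\sqrt n\,\|\hat f_{0,t}^{(1)}-f_0(Y_t^\star)\|_\F+C\dist(\hat Z,Z^\star).
\]
Since $p^6\leqslant n$, Theorem \ref{thm:debias} and \eqref{eq:Zp} give $\|\dist(\hat W_t,W_t^\star)\|_{(p)}\leqslant C$.

We now remove the conditioning. All the squared distances are at most $Cn$ for any data, so $\mathcal A^c$ contributes at most $Cn(nT)^{-2}\leqslant C/T$ to their expectations. Taking $p=2$ proves \eqref{eq:mean}. Markov's inequality, in the form $\Pr(\xi>e\|\xi\|_{(p)})\leqslant e^{-p}$, proves \eqref{eq:tailZ}. With $p=n^\beta$ and a union bound over $t$, it proves \eqref{eq:tailW}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{Outline.}
We start from the base configuration of Section \ref{sec:base}. Step 1 proves the bound $c/T$ and the bound for $W_1^\star$. Steps 2--5 prove the bound $c/(n+n^2T\gamma_0^2)$ by comparing two mixtures. We write $d_H^2(\mathbb P,\mathbb Q)=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$. This quantity is subadditive over products and is at most the Kullback--Leibler divergence, and $d_H$ dominates the total variation distance \citep[Chapter 2]{tsybakov2009}. By \eqref{eq:family}, $\mathrm{KL}(F_\theta,F_{\theta'})\leqslant C(\theta-\theta')^2$ for the parameter values used below. Vectors in $\{\pm1\}^S$ are extended by zero outside $S$.

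\paragraph{Step 1: The oracle terms.}
By the Varshamov--Gilbert bound, there are at least $2^{n'/8}$ vectors $\sigma\in\{\pm1\}^S$ at pairwise Hamming distance at least $n'/8$. Let $Z_\sigma$ be $Z^0$ with $c_1(nT)^{-1/2}\sigma$ added to its first column, and keep every $W_t^0$. For small $c_1$, these parameters lie in $\mathfrak P(1/4)$. Since $Z_\sigma^\top Z_{\sigma'}$ is diagonal with positive diagonal entries, distinct vectors satisfy
\[
\dist^2(Z_\sigma,Z_{\sigma'})=\|Z_\sigma-Z_{\sigma'}\|_\F^2\geqslant cc_1^2/T.
\]
The divergence between the corresponding laws is at most $CT\|Z_\sigma Z_\sigma^\top-Z_{\sigma'}Z_{\sigma'}^\top\|_\F^2\leqslant Cc_1^2n$. For a small constant $c_1$, Fano's inequality gives the lower bound $c/T$ with probability at least $1/2$. Adding $c_1n^{-1/2}\sigma$ to the first column of $W_1^0$ instead proves the second assertion of the theorem in the same way.

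If $T<n$ or $n\gamma_0>c_2$, where $c_2$ is a small constant chosen below, then $1/(n+n^2T\gamma_0^2)\leqslant C/T$ and the proof is complete. So assume that $T\geqslant n$ and $n\gamma_0\leqslant c_2$.

\paragraph{Step 2: The priors.}
For an angle $\phi\in[0,1]$, let
\[
z_\phi=u_1\cos\phi+u_0\sin\phi,\qquad w_\phi=-u_1\sin\phi+u_0\cos\phi,\qquad Z_\phi=[z_\phi,u_2,\dots,u_k].
\]
Keep $W_1^0$ and $W_2^0$. For $t\geqslant3$, replace the first column of $W_t^0$ by $w_\phi+s\sigma_t$. Here the $\sigma_t$ are independent and uniform on $\{\pm1\}^S$, and $s\geqslant0$ is defined by $s^2/(m^2+s^2)=g$, with $g=2\gamma_0\leqslant1/2$. Thus $s^2\leqslant4m^2\gamma_0\leqslant m^2$. The columns within each network have disjoint supports, and Condition \ref{cond:par} holds for every realization, with the pair $(1,2)$ in (iii).

We next check the separation. Let $\bar w$ and $\bar\sigma_t$ be the unit vectors along $w_\phi$ and $\sigma_t$. The unit vector along the new column is $q_t=\sqrt{1-g}\,\bar w+\sqrt g\,\bar\sigma_t$. By Markov's inequality, the average of $\bar\sigma_3,\dots,\bar\sigma_T$ has norm at most $1/4$ with probability at least $1-16/(T-2)\geqslant7/8$. On this event, let $x=x_1\bar w+x_2y$, where $y$ is a unit vector supported on $S$ and $x_1^2+x_2^2=1$. Then
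\begin{align*}
\frac1{T-2}\sum_{t\geqslant3}\langle q_t,x\rangle^2&\leqslant(1-g)x_1^2+\frac{\sqrt g}2|x_1x_2|+gx_2^2\\
&\leqslant\Big(1-\frac g2\Big)x_1^2+\Big(g+\frac18\Big)x_2^2\leqslant1-\gamma_0 .
\end{align*}
The remaining individual columns are orthogonal to all such $x$, and they contribute eigenvalues of at most $2/3$ to the average in \eqref{eq:gamma}. So the prior gives mass at least $7/8$ to $\mathfrak P(\gamma_0)$.

Let $\mathbb P_{t,\phi}$ be the law of $\mathbf A_t$ after averaging over $\sigma_t$. The networks are independent under the mixture. For $t=1,2$, the bound on the divergence gives $d_H^2(\mathbb P_{t,0},\mathbb P_{t,\phi})\leqslant Cn^2\phi^2$. In Steps 3 and 4 we show that
\begin{align}\label{eq:hell}
d_H^2(\mathbb P_{t,0},\mathbb P_{t,\phi})\leqslant Cn^3\gamma_0^2\phi^2,\qquad t\geqslant3.
\end{align}

\paragraph{Step 3: Reduction to small components.}
Fix $t\geqslant3$ and write $\sigma=\sigma_t$. The matrix $z_\phi z_\phi^\top+w_\phi w_\phi^\top$ does not depend on $\phi$. Let $S'$ be the union of the supports of $u_0$ and $u_1$. Only two kinds of edges have a law that depends on $(\phi,\sigma)$. An edge with $i\in S$ and $j\in S'$ has parameter $s\sigma_iw_{\phi,j}$, and an edge with $i<j$ in $S$ has parameter $s^2\sigma_i\sigma_j$.

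Let $\rho$ be the total variation distance between $F_{s^2}$ and $F_{-s^2}$. Then $\rho\leqslant Cs^2\leqslant C\gamma_0$, and we choose $c_2$ so that $n\rho\leqslant1/2$. There are probability measures $F^0$ and $F^{\pm}$ with $F_{\pm s^2}=(1-\rho)F^0+\rho F^\pm$. Consider the experiment in which the edges inside $S$ are replaced by the following observation. Each pair $i<j$ in $S$ is opened independently with probability $\rho$, and we see the open pairs together with their products $\sigma_i\sigma_j$. The original edges can be simulated from this observation without knowing $\phi$. The replacement therefore cannot decrease the Hellinger distance.

The law of the new observation does not depend on $\phi$. Given it, the restriction of $\sigma$ to each connected component $\mathcal C$ of the open graph is a known vector $\tilde\sigma$ times a uniform sign, and these signs are independent. The edges between $\mathcal C$ and $S'$ are then independent across components, with law
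\[
\mathbb Q_{\mathcal C,\phi}=\frac12\bigotimes_eF_{a_e(\phi)}+\frac12\bigotimes_eF_{-a_e(\phi)},\qquad a(\phi)=(s\tilde\sigma_iw_{\phi,j})_{i\in\mathcal C,\,j\in S'}.
\]
Consequently,
\begin{align}\label{eq:comp}
d_H^2(\mathbb P_{t,0},\mathbb P_{t,\phi})\leqslant\E\sum_{\mathcal C}d_H^2(\mathbb Q_{\mathcal C,0},\mathbb Q_{\mathcal C,\phi}).
\end{align}
Counting open paths shows that the component of a given node has expected size at most $\sum_{l\geqslant0}(n\rho)^l\leqslant2$. Hence $\E\sum_{\mathcal C}|\mathcal C|^2\leqslant2n$.

\paragraph{Step 4: The information in one component.}
Write $a=a(\phi)$ and $\dot a=da/d\phi$, so that $\|a\|_2^2=\|\dot a\|_2^2=s^2m^2n'|\mathcal C|$. Let $A$ be the vector of the edges involved. The posterior mean of the sign is $\tanh\ell$, where $\ell=\langle a,A\rangle-\sum_e\{\nu(a_e)-\nu(-a_e)\}/2$. Differentiating the mixture density shows that the score for $\phi$ is
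\[
\tanh(\ell)\,\Big\langle\dot a,\,A-\frac{\mu(a)+\mu(-a)}2\Big\rangle-\Big\langle\dot a,\frac{\mu(a)-\mu(-a)}2\Big\rangle .
\]
The last term is at most $C\|a\|_2\|\dot a\|_2$ in absolute value. Condition on the sign $\epsilon$, and let $A'=A-\mu(\epsilon a)$, which has independent centered entries. By \eqref{eq:family},
\[
\ell=\langle a,A'\rangle+O(\|a\|_2^2),\qquad
\Big\langle\dot a,\,A-\frac{\mu(a)+\mu(-a)}2\Big\rangle=\langle\dot a,A'\rangle+O(\|a\|_2\|\dot a\|_2).
\]
Thus $\|\tanh\ell\|_{(4)}\leqslant\min\{1,C\|a\|_2+C\|a\|_2^2\}\leqslant C\|a\|_2$ and $\|\langle\dot a,A'\rangle\|_{(4)}\leqslant C\|\dot a\|_2$. By the Cauchy--Schwarz inequality and $|\tanh\ell|\leqslant1$, the Fisher information satisfies
\[
\mathcal I(\phi)\leqslant C\|a\|_2^2\|\dot a\|_2^2\leqslant Cn^2\gamma_0^2|\mathcal C|^2 .
\]
Since $d_H(\mathbb Q_{\mathcal C,0},\mathbb Q_{\mathcal C,\phi})\leqslant\frac12\int_0^\phi\mathcal I(x)^{1/2}dx$, the bound \eqref{eq:hell} follows from \eqref{eq:comp}.

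\paragraph{Step 5: Conclusion.}
The squared Hellinger distance between the two mixture laws of all the data is at most $C\phi^2(n^2+n^3T\gamma_0^2)$. Take $\phi^2=c_3/(n^2+n^3T\gamma_0^2)$, with $c_3$ so small that the total variation distance is at most $1/2$. Every test between the two mixtures then errs with probability at least $1/4$ under one of them. The matrix $Z_0^\top Z_\phi$ is diagonal with positive diagonal entries, so
\[
\dist^2(Z_0,Z_\phi)=2(1-\cos\phi)m^2n'\geqslant\frac c{n+n^2T\gamma_0^2}.
\]
Apply this to the test that selects whichever of $Z_0$ and $Z_\phi$ is closer to $\tilde Z$. Under one of the priors, $\dist(\tilde Z,Z^\star)\geqslant\dist(Z_0,Z_\phi)/2$ with probability at least $1/4$. That prior puts mass at most $1/8$ outside $\mathfrak P(\gamma_0)$, so the same event has probability at least $1/8$ at some parameter in $\mathfrak P(\gamma_0)$. Taking the larger of this bound and the one from Step 1 proves the theorem. \qed

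\section{Additional Technical Lemmas}

The proofs use the following published results.

\begin{lemma}[\citealp{tu2016}, Lemma 5.4]\label{lem:tu}
For $X,X'\in\R^{n\times d}$, with $\sigma_d(X)$ the $d$-th largest singular value of $X$,
\[
\|XX^\top-X'X'^\top\|_\F^2\geqslant2(\sqrt2-1)\,\sigma_d^2(X)\dist^2(X,X').
\]
\end{lemma}

\begin{lemma}[Bernstein's inequality; \citealp{tropp2012}, Theorem 6.2]\label{lem:bern}
Let $D_l$ be independent centered symmetric $n\times n$ matrices with $\E(\pm D_l)^q\preceq\frac{q!}2b^{q-2}\Sigma_l$ for all integers $q\geqslant2$, and let $v=\|\sum_l\Sigma_l\|_\op$. Then, for $x>0$,
\[
\Pr\Big(\Big\|\sum_lD_l\Big\|_\op\geqslant x\Big)\leqslant2n\exp\Big(-\frac{x^2/2}{v+bx}\Big).
\]
In particular, if $\epsilon_l$ are independent centered scalars with $\E|\epsilon_l|^q\leqslant C^qq!$ for all $q$, then $\|\sum_la_l\epsilon_l\|_{(q)}\leqslant C'q\|a\|_2$ for all $q\geqslant2$, where $C'$ depends only on $C$.
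\end{lemma}

For a symmetric matrix with independent entries, we apply Lemma \ref{lem:bern} with one summand for each pair $i\leqslant j$, taking $\Sigma_{ij}$ proportional to $e_ie_i^\top+e_je_j^\top$, where $e_i$ is the $i$-th coordinate vector.

\begin{lemma}[\citealp{rio2009}, Theorem 2.1]\label{lem:rio}
If $\epsilon_1,\epsilon_2,\dots$ are real martingale differences and $p\geqslant2$, then $\|\sum_l\epsilon_l\|_{(p)}^2\leqslant(p-1)\sum_l\|\epsilon_l\|_{(p)}^2$.
\end{lemma}

\end{document}
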